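# A Forward and Backward Stagewise Algorithm with Jump-Free Paths and Optimal Step Counts for Nonconvex Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise algorithms approximate a penalized solution path by steps of size ε. For nonconvex losses with the adaptive Lasso penalty, the main theorem of Shi, Huang, Huang and Ma (2018) states that every point on the path of their Fabs algorithm is an O(ε)-approximate solution. We show that this statement fails, and that it fails for any small-step algorithm that never raises the tuning parameter. We then give a randomized pivoting algorithm for which it holds, and determine how many steps it requires. With p coefficients and bounded derivatives up to order r, the expected number is $O(\varepsilon^{-1-(p-1)/(r-1)})$, and no algorithm has a smaller worst-case exponent. For a class containing all real-analytic losses, the expected number is O(1/ε). On that class, O(1/ε) expected gradient evaluations also suffice to improve the accuracy at every point to $O(\varepsilon^{r-2})$. No convexity or nondegeneracy is assumed. The results cover the smoothed partial rank and smoothed 0–1 losses for every data set.

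**Keywords:** Forward and backward stagewise; Nonconvex loss; Adaptive Lasso; Simplicial continuation; Step complexity

## 1. Introduction

A penalized estimator is usually computed over a range of tuning parameters. For a coefficient vector $\beta\in\mathbb R^p$, consider the adaptive Lasso (aLasso) objective

$$Q(\beta;\lambda)=L(\beta)+\lambda\rho(\beta),\qquad \rho(\beta)=\sum_{l=1}^p w_l|\beta_l|,\tag{1}$$

where the loss $L$ is differentiable and $w_*=\min_l w_l>0$.

For convex losses, the solution path can be followed by homotopy methods (Efron et al., 2004) or approximated by stagewise methods (Zhao and Yu, 2007; Tibshirani, 2015). For nonconvex problems, Wang et al. (2014) obtain fast path following under restricted curvature conditions, and Chen et al. (2020) develop a stagewise method for sparse unit-rank regression. The Fabs algorithm of Shi et al. (2018) is designed for general smooth nonconvex losses. Their Theorem 1 asserts that every iterate is stationary up to an error O(ε). Their cost analysis takes the number of steps to be about O(1/ε), without a proof for this setting.

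The difficulty is that a branch of stationary points can fold back. A method that only lowers λ must then travel through nonstationary points, which appears as a jump in the path. Methods that follow folds are known. They include the PLUS algorithm for least squares with concave penalties (Zhang, 2010) and predictor–corrector continuation for ℓ₁ problems under regularity conditions (Bieker et al., 2022). Connected solution sets exist without regularity (Browder, 1960), and simplicial algorithms approximate them (Eaves, 1972; van der Laan and Talman, 1981; Allgower and Georg, 1990).

The cost of these methods is less well understood. Along a regular curve it is O(1/ε), with a constant that depends on the conditioning. Without regularity, counting all simplices gives $O(\varepsilon^{-p})$. Renegar (1988) studies the average case, and Hirsch et al. (1989) prove lower bounds for general vector fields, which need not be gradients.

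In this article, we obtain the every-point guarantee at its optimal cost. The pivoting mechanism is classical. To our knowledge, the following results are new:

- step bounds that hold for each fixed loss, however degenerate (Theorem 1);
- accuracy of higher order from O(1/ε) gradient evaluations (Theorem 2);
- lower bounds, valid for all algorithms, that match Theorem 1 (Theorem 3).

Section 2 reviews Fabs and gives the counterexample. Section 3 presents the algorithm and its properties. Sections 4 and 5 treat the two losses studied by Shi et al., and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. The Fabs algorithm

Fabs starts with a forward step from zero and moves one coordinate $l$ by $\pm\varepsilon/w_l$ at each iteration. It first tries to shrink the most favorable active coordinate, and accepts this backward step if $Q(\cdot\,;\lambda^t)$ decreases. Otherwise it moves the coordinate with the largest $|\nabla_lL|/w_l$ against the gradient and sets

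$$\lambda^{t+1}=\min\left\{\lambda^t,\ \frac{L(\beta^t)-L(\beta^{t+1})}{\varepsilon}\right\}.\tag{2}$$

The initial λ is the quotient in (2) for the first step. The algorithm stops when $\lambda^t\le\lambda_{\min}$. We use the same accuracy criterion as Shi et al.

**Definition 1 (δ-approximate solution).** A pair $(\beta,\lambda)$ with $\lambda\ge0$ is δ-approximate if, for every $l$,

$$|\nabla_lL(\beta)+\lambda w_l\operatorname{sign}(\beta_l)|\le\delta\ \text{ when }\beta_l\ne0,\qquad |\nabla_lL(\beta)|\le\lambda w_l+\delta\ \text{ when }\beta_l=0.$$

It is stationary if this holds with δ = 0.

**Definition 2 ((ε, δ)-path).** Fix $\lambda_{\min}>0$ and $R>0$. An (ε, δ)-path with $N$ steps is a sequence of δ-approximate pairs $(\beta^t,\lambda^t)$, $0\le t\le N$, such that $\beta^0=0$, $\rho(\beta^{t+1}-\beta^t)\le\varepsilon$, and either $\lambda^N\le\lambda_{\min}$ or $\rho(\beta^N)\ge R$.

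Theorem 1 of Shi et al. states that all Fabs iterates are δ-approximate with $\delta=m\varepsilon/w_*$, where $m$ bounds the second derivatives. Its proof uses their Lemma 2, whose hypothesis is that the minimum in (2) is attained by the second term. At other iterations the conclusion can fail. Write $S(u)=1/(1+e^{-u})$.

**Proposition 1.** Let $p=1$, $w_1=1$, $\lambda_{\min}=1/32$, $R\ge2$ and $L(\beta)=\{3S(-\beta)+S(2\beta)\}/4$. For all sufficiently small ε:

1. Some Fabs iterate is not 0.03-approximate.
2. No (ε, 0.01)-path has a nonincreasing sequence $\lambda^t$.

## 3. The pivoting stagewise algorithm

Proposition 1 shows that λ must be allowed to rise. The objective then need not decrease, so another device must prevent cycling. We use complementary pivoting.

### 3.1. Method

An active set $\mathcal A$ of size $k$, with signs $s_l=\pm1$, determines the cone on which $s_l\beta_l\ge0$ for $l\in\mathcal A$ and $\beta_l=0$ otherwise. Let $1_l$ be the $l$th unit vector and $\Delta_l=s_l\varepsilon1_l/(pw_l)$. The algorithm stores $k+1$ lattice points of this cone, linked by forward steps:

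$$v^i=v^{i-1}+\Delta_{\pi_i},\qquad i=1,\dots,k.$$

Here π orders $\mathcal A$, and $v^0$ is a nonnegative integer combination of the $\Delta_l$. The convex hulls of such chains form the Freudenthal–Kuhn triangulation of the cone. These triangulations agree on the common faces of different cones.

Let $G$ be the piecewise affine interpolant of the gradient. That is, $G(\beta)=\sum_i\alpha_i\nabla L(v^i)$ when $\beta=\sum_i\alpha_iv^i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Draw one vector $a$ uniformly from $[-\eta,\eta]^p$, where η > 0, and put $z=a-G(\beta)$. Within the current simplex, the algorithm follows the solutions of

$$z_l=\lambda w_ls_l\ \ (l\in\mathcal A),\qquad |z_l|\le\lambda w_l\ \ (l\notin\mathcal A),\qquad \lambda\ge\lambda_{\min}.\tag{3}$$

These conditions are linear in $(\alpha,\lambda)$ and almost surely define a segment.

**Algorithm 1 (Pivoting stagewise algorithm for the aLasso penalty)**

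*Step 1 (Initialization).* Set $\mathcal A=\emptyset$, $\beta^0=v^0=0$ and $\lambda^0=\max_l|a_l-\nabla_lL(0)|/w_l$. Stop if $\lambda^0\le\lambda_{\min}$.

*Step 2 (Pivot).* Act on the constraint that has just become tight.

- *Entry.* If $|z_l|=\lambda w_l$ for some $l\notin\mathcal A$, add $l$ with $s_l=\operatorname{sign}(z_l)$ and append $v^k+\Delta_l$.
- *Forward.* If $\alpha_0=0$, delete $v^0$ and append $v^k+\Delta_{\pi_1}$.
- *Exchange.* If $\alpha_i=0$ with $0<i<k$, replace $v^i$ by $v^{i-1}+\Delta_{\pi_{i+1}}$.
- *Backward.* If $\alpha_k=0$, delete $v^k$. If $v^0_{\pi_k}\ne0$, prepend $v^0-\Delta_{\pi_k}$. Otherwise remove $\pi_k$ from $\mathcal A$.

*Step 3 (Iteration).* Relabel the chain. Move to the other end of the segment (3) in the new simplex, and call that point $(\beta^{t+1},\lambda^{t+1})$. Stop as soon as $\lambda=\lambda_{\min}$ or $\rho(\beta)=R$ is reached. Otherwise return to Step 2.

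A step needs at most one new gradient and $O(pk+k^3)$ further operations.

**Remark 1 (Connection with simplicial methods).** Algorithm 1 is essentially the variable-dimension scheme of van der Laan and Talman (1981), applied to the optimality conditions of (1). Removing degeneracy by a random perturbation goes back to Chow et al. (1978). Here the perturbation has a second role. Although it is no larger than the permitted error, it controls the number of steps.

### 3.2. Theoretical properties

Throughout, $0<\varepsilon\le\min\{1,R/p\}$. Smoothness refers to a neighborhood of $\{\rho\le2R\}$, and $m_j>0$ bounds the absolute values of the partial derivatives of $L$ of order $j$ on that set. We first record the standard properties of pivoting and interpolation in the form needed here.

**Lemma 1.** Let $L$ be $C^2$. With probability one, Algorithm 1 is well defined and terminates. It has the following properties.

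1. $\rho(\beta^{t+1}-\beta^t)\le\varepsilon$ and $|\lambda^{t+1}-\lambda^t|\le m_2\varepsilon/w_*^2$.
2. Every point of the polygonal path through the iterates is δ-approximate with $\delta=\eta+\|G(\beta)-\nabla L(\beta)\|_\infty$.
3. On $\{\rho\le R\}$, $\|G-\nabla L\|_\infty\le m_2\varepsilon/(2w_*)$. If $L$ is $C^3$, this error is also at most $m_3\varepsilon^2/(8w_*^2)$.

The next notion identifies a class of losses for which O(1/ε) steps suffice.

**Definition 3 (Valence).** A $C^1$ map $g$ into $\mathbb R^p$ has valence at most ν, where ν ≥ 1, if the following holds. For every $1\le j<p$ and all affine maps $T:\mathbb R^j\to\mathbb R^p$ and $B:\mathbb R^p\to\mathbb R^j$, the system $B(g(Tx))=0$ has at most ν solutions with $\rho(Tx)\le R$ and nonsingular Jacobian.

Singular solutions are not counted, so singular Hessians and continua of stationary points are allowed. By Bézout's theorem, the gradient of a polynomial of degree $d\ge2$ has valence at most $(d-1)^{p-1}$. The valence is also finite when $L$ is definable in an o-minimal structure, because the fibers of a definable family have boundedly many connected components (van den Dries and Miller, 1996). This includes every loss that is real analytic near $\{\rho\le R\}$.

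**Theorem 1.** Let $L$ be $C^r$ with $r\ge2$, and take $\eta=m_2\varepsilon/(2w_*)$. With probability one, Algorithm 1 returns an (ε, δ)-path with

$$\delta=\frac{m_2}{w_*}\varepsilon,$$

and all points between consecutive iterates are δ-approximate as well. The number $N$ of steps satisfies the following bounds.

1. For a constant $C$ depending only on $p,r,R,w_*,m_2,\dots,m_r$,
$$\mathbb EN\le C\,\varepsilon^{-1-(p-1)/(r-1)}.$$
2. If $r\ge3$ and $\nabla L$ has valence at most ν, then
$$\mathbb EN\le p^3\left(5+\frac{18m_3R}{m_2w_*}\right)^p\frac{\nu R}{\varepsilon}.$$

The expectation is over $a$ alone, and the accuracy refers to the unperturbed problem (1). In particular, every $C^\infty$ loss needs at most $\varepsilon^{-1-o(1)}$ steps in expectation. Part 2 also yields convergence of whole paths.

**Proposition 2.** Assume the conditions of Theorem 1(2), and suppose $\lambda_{\max}=\max_l|\nabla_lL(0)|/w_l>\lambda_{\min}$. For any sequence of step sizes tending to zero, almost surely a subsequence of the paths converges uniformly to a Lipschitz curve of stationary pairs. This curve joins $(0,\lambda_{\max})$ to $\{\lambda=\lambda_{\min}\}\cup\{\rho=R\}$.

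We next improve the order of δ. For $r\ge3$, divide the space into cubes of side ε in the variables $w_l\beta_l$. On each cube, interpolate $\nabla L$ at the equally spaced tensor grid, including the corners, by a polynomial of degree $r-2$ in each variable. This defines a continuous map $\tilde g$.

The *refined algorithm* runs Algorithm 1 with $\tilde g$ in place of $\nabla L$, step size $\varepsilon'=\varepsilon/\lceil\varepsilon^{3-r}\rceil$, and $\eta=\varepsilon^{r-2}$. It builds the polynomial on a cube only when that cube is needed.

**Theorem 2.** Let $L$ be $C^r$ with $r\ge3$, and let $\nabla L$ have valence at most ν. With probability one, the refined algorithm terminates and every point of its polygonal path is δ-approximate with

$$\delta\le C\varepsilon^{r-2}.$$

In expectation it uses at most $C\nu/\varepsilon$ evaluations of $\nabla L$ and at most $C\nu/\varepsilon^{r-2}$ pivots. The constant $C$ depends on the same quantities as in Theorem 1(1).

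Accuracy δ thus costs $O(\delta^{-1/(r-2)})$ gradients, with an exponent free of $p$. Interpolating over the whole ball would cost order $\delta^{-p/(r-1)}$.

Finally, the bounds of Theorem 1 are sharp. The next result bounds the length of every valid path, so it applies even to an algorithm that knows $L$ completely.

**Theorem 3.** Let $p\ge2$, all $w_l=1$, and $\lambda_{\min}=1/2$.

1. Let $R=5$ and $r\ge2$. There is $c=c(p,r)>0$ with the following property. For all sufficiently small ε and δ, there is a $C^\infty$ loss with $m_2,\dots,m_r\le1$ for which every (ε, δ)-path has
$$N\ge c\,\varepsilon^{-1}(\varepsilon+\delta)^{-(p-1)/(r-1)}.$$
2. Let $R=2$ and let $M\ge1$ be an integer. There is a polynomial loss of degree $4M$ with $m_2,m_3\le1$ such that, for all sufficiently small ε and δ, every (ε, δ)-path has $N\ge M^{p-1}/(4p\varepsilon)$.

**Remark 2.** With δ of order ε, part 1 matches Theorem 1(1) for every $p\ge2$ and $r\ge2$. If only second derivatives are controlled, the every-point guarantee therefore costs $\Theta(\varepsilon^{-p})$ steps in the worst case. Part 2 shows that the linear dependence on ν is sharp for fixed $p$. It also shows that a constant exponential in $p$ is unavoidable, already at degree 8.

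## 4. Application to the penalized SPR estimation

For covariates $X_1,\dots,X_n$ with $n\ge2$ and bandwidth σ > 0, the smoothed partial rank (SPR) loss is

$$L(\beta)=-\frac1{n(n-1)}\sum_{i\ne i'}c_{ii'}\,S\!\left(\frac{(X_i-X_{i'})^\top\beta}{\sigma}\right).\tag{4}$$

The coefficients $c_{ii'}\in\{0,1\}$ are determined by the observed times and censoring indicators.

**Proposition 3.** For every data set, σ and $R$, the gradient of (4) has valence at most $n^{2p}(pn^2)^n2^{n^2/2}$. If $R=1/\lambda_{\min}$ and $\delta\le w_*\lambda_{\min}/2$, no δ-approximate pair has $\rho(\beta)=R$ and $\lambda\ge\lambda_{\min}$.

With this $R$ and small ε, both algorithms therefore run until $\lambda_{\min}$ and pass through every tuning value in $[\lambda_{\min},\lambda^0]$.

**Computational complexity.** A gradient of (4) costs $O(pn^2)$ operations. For fixed $n$ and $p$, Theorem 1(2) gives O(1/ε) expected steps on every data set, including those with duplicated or collinear covariates. The derivative bounds $m_j$ can be chosen to depend only on $j$ and $\max_{i,l}|X_{il}|/\sigma$. As long as this ratio is bounded, Theorem 1(1) gives $O(\varepsilon^{-1-\gamma})$ expected steps for every γ > 0, with a constant independent of $n$.

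## 5. Application to the penalized smoothed 0–1 loss

For labels $Y_i=\pm1$, the smoothed 0–1 loss is $L(\beta)=n^{-1}\sum_iS(-Y_iX_i^\top\beta/\sigma)$. Proposition 3 holds for this loss as well, and its proof covers both cases.

The loss in Proposition 1 is of this form, with σ = 1 and four observations whose products $Y_iX_i$ are $1,1,1,-2$. Its stationary branch is $\lambda=-L'(\beta)$, $\beta\ge0$, along which λ rises before it falls. Fabs leaves this branch by a fixed amount however small ε is. Algorithm 1 follows it with error O(ε).

## 6. Discussion

A stagewise path for a nonconvex loss can be made approximately stationary at every point, provided λ may rise. We have found the worst-case number of steps at each order of smoothness, and shown that it falls to O(1/ε) under finite valence.

The results have several limitations. They concern stationarity rather than local optimality. This is unavoidable, since the rising part of the branch in Section 5 consists of local maximizers of $Q$. The derivative bounds are two-sided, and the iterates are averages of lattice points, so several coefficients may move at once. The constants are exponential in $p$, as Theorem 3 shows they must be in general. When jumps are acceptable, a descent method may be much cheaper in high dimensions, and we have made no numerical comparison. Finally, the interpolation error in Theorem 2 is $O(\varepsilon^{r-1})$, and one order is lost to the perturbation. We do not know whether that order can be recovered.

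## Appendix. Proofs

### Proof of Proposition 1

Put $f(\beta)=-L'(\beta)=\{3S'(\beta)-2S'(2\beta)\}/4$. Then $f\ge S'/4>0$, so $f\ge3/64$ on $[0,\log3]$. Also $f(0)=0.0625$ and $f(\log3)=0.095625$.

1. Every forward step increases β. By (2), undoing the forward step just taken cannot decrease $Q$, so no backward step occurs. For small ε, Fabs does not stop before passing $\log3$, because $3/64>\lambda_{\min}$. Near $\log 3$ it has $\lambda^t\le\lambda^0=f(0)+o(1)$. The residual there is at least $0.033125-o(1)$.

2. No point of $[-\varepsilon,0)$ is 0.01-approximate, so the path stays nonnegative. On $[0,\log3]$ it has $\lambda\ge3/64-0.01>\lambda_{\min}$, so it must pass $\log3$. Its first positive iterate has $\lambda\le0.0725+o(1)$. A later iterate near $\log3$ has $\lambda\ge0.085625-o(1)$. ∎

### Proof of Lemma 1

For each signed active set $(\mathcal A,s)$ and each $k$-simplex $\mathcal S$ of its cone, define the *cell*

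$$\{(\beta,\lambda,z):\ \beta\in\mathcal S,\ (\lambda,z)\text{ satisfies (3)}\},$$

where $z$ is now a free variable. A cell is a polyhedron of dimension $p+1$, and $\Phi=G(\beta)+z$ is affine on it.

Exclude every $a$ in the image of a cell or face on which Φ has rank less than $p$. This is a countable union of null sets. For any remaining $a$, the set $\{\Phi=a\}$ misses all faces of dimension below $p$ and is transversal to each facet that it meets. Its intersection with a cell is therefore empty, a ray, or a nondegenerate segment ending in the relative interiors of two different facets.

If $\mathcal A\ne\emptyset$, then $\lambda=|a_l-G_l(\beta)|/w_l$ for $l\in\mathcal A$, which is bounded on $\mathcal S$. Hence the only ray is the initial one, $\beta=0$, $\lambda\ge\lambda^0$.

Apart from those in $\{\lambda=\lambda_{\min}\}$, facets are paired as follows.

- A facet of $\mathcal S$ that is not in the boundary of the cone belongs to exactly one other $k$-simplex of that cone.
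- A facet of $\mathcal S$ in $\{\beta_l=0\}$ is a simplex for $\mathcal A\setminus\{l\}$. The corresponding cell facet is the facet $z_l=\lambda w_ls_l$ of the cell for that simplex. Conversely, each facet of the latter type arises from exactly one $\mathcal S$.

Step 2 implements these pairings. Join two cells when their paired facet contains a solution. Every cell has degree at most two, and the initial cell has degree one. The algorithm thus traverses a simple path of cells. Only finitely many cells meet $\{\rho\le R\}$, so it terminates.

On a cone, use the coordinates $y_l=w_ls_l\beta_l$, $l\in\mathcal A$. On a simplex, $\partial G/\partial y_l$ is the difference quotient of $\nabla L$ along the edge in direction $l$.

1. Each simplex has ρ-diameter at most ε. Moreover, $\|\partial G/\partial y_l\|_\infty\le m_2/w_*$, and $\lambda=\max_l|a_l-G_l(\beta)|/w_l$ on the path. Both bounds follow.

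2. By (3), the residual in Definition 1 is at most $\|\nabla L+z\|_\infty=\|\nabla L-G+a\|_\infty$.

3. Let $V=v^i$ with probability $\alpha_i$. Then $\mathbb EV=\beta$ and $G(\beta)=\mathbb E\nabla L(V)$. Each $y_l(V)$ takes at most two values, $\varepsilon/p$ apart, so its variance is at most $\varepsilon^2/(4p^2)$. By Cauchy–Schwarz, $\mathbb E\|V-\beta\|_1^2\le\varepsilon^2/(4w_*^2)$. The first bound follows from the mean value theorem. The second follows from Taylor's formula, whose linear term has mean zero. ∎

The difference quotient description also shows that, for a $C^3$ loss, on each simplex meeting $\{\rho\le R\}$,

$$\left\|\frac{\partial G}{\partial y_l}-\frac{\partial\nabla L}{\partial y_l}\right\|_\infty\le\frac{m_3\varepsilon}{w_*^2}.\tag{5}$$

### A counting lemma

Each step starts with a pivot between two cells. Let $(\mathcal A,s)$ be the larger of their signed active sets, and $k=|\mathcal A|$. The pivot occurs at a point β of a $(k-1)$-simplex $\mathcal T$ in that cone, where

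$$a_l=G_l(\beta)+\lambda w_ls_l\qquad(l\in\mathcal A).\tag{6}$$

No triple $(\mathcal A,s,\mathcal T)$ is used twice. The simplex $\mathcal T$ spans a *wall* of the cone, that is, a hyperplane on which some $y_l$ or $y_l-y_{l'}$ equals a fixed multiple of $\varepsilon/p$. We assign the pivot to this cone and wall. In each cone, the number of walls meeting $\{\rho\le R\}$ is at most

$$k^2(pR/\varepsilon+1)\le2p^3R/\varepsilon.\tag{7}$$

Interpolation can create many solutions that the original equations do not have, so $G$ need not inherit the valence of $\nabla L$. The next lemma bounds their expected number. It holds for any piecewise affine $G$ on the triangulation that does not depend on $a$.

**Lemma 2.** Fix a cone of dimension $k$ and a wall. Let $U$ be a compact subset of their intersection with $\{\rho\le R\}$, contained in a set of the form $\{y\ge y^0,\ \sum_l(y_l-y_l^0)\le D\}$. Let $g$ have valence at most ν. Suppose that at each point of $U$, and for each $k$-simplex of the cone containing that point,

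$$\|G-g\|_\infty\le\theta_0,\qquad\|\partial G/\partial y_l-\partial g/\partial y_l\|_\infty\le\theta_1\quad(l\in\mathcal A).$$

Then the expected number of pivots assigned to this wall and located in $U$ is at most

$$\nu\left(2+\frac{4(\theta_0+\theta_1D)}{\eta}\right)^{k-1}.$$

**Proof.** Put $j=k-1$. If $j=0$, the wall is a point and carries at most one pivot. Let $j\ge1$.

First we eliminate λ. Choose $l_0\in\mathcal A$ with the largest weight, and define $B:\mathbb R^p\to\mathbb R^j$ by

$$(B\xi)_l=s_l\xi_l-(w_l/w_{l_0})s_{l_0}\xi_{l_0},\qquad l\in\mathcal A\setminus\{l_0\}.$$

Equation (6) implies $Ba=BG(\beta)$. Given $a_{l_0}$, the vector $Ba$ is uniform on a cube $\mathcal C$ of side $2\eta$.

Parametrize the wall by $x\in\mathbb R^j$, omitting one of the $y$-coordinates that appear in its equation. Write $F=BG$ and $f=Bg$ as functions of $x$. Each row of $B$ has absolute sum at most 2, and each $\partial/\partial x_i$ is a sum of at most two $y$-derivatives. Hence $\|F-f\|_\infty\le2\theta_0$, and the entries of $E=F'-f'$ are at most $4\theta_1$ in absolute value.

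Since $F$ is affine on each $\mathcal T$, the conditional expected count is at most

$$\sum_{\mathcal T}\frac{\operatorname{vol}\{F(\mathcal T\cap U)\cap\mathcal C\}}{(2\eta)^j}=\frac1{(2\eta)^j}\int_U|\det F'|\,1\{F\in\mathcal C\}\,dx.\tag{8}$$

Expand the determinant over row sets $I$ and column sets $J$:

$$\det(f'+E)=\sum_{|I|=|J|}\pm\det f'_{I,J}\,\det E_{I^c,J^c}.$$

Consider a term with $|I|=j-i$. Its second factor is at most $i!(4\theta_1)^i$ in absolute value. If $F\in\mathcal C$, then $f_I$ lies in a fixed cube $\mathcal C_I$ of side $2\eta+4\theta_0$. For fixed $x_{J^c}$, each value of the map $x_J\mapsto f_I$ has at most ν nonsingular preimages in the corresponding slice of $U$. The area formula on that slice gives

$$\int|\det f'_{I,J}|\,1\{f_I\in\mathcal C_I\}\,dx_J\le\nu(2\eta+4\theta_0)^{j-i}.$$

The remaining $i$ coordinates range over a set of volume at most $D^i/i!$. Therefore (8) is at most

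$$\frac{\nu}{(2\eta)^j}\sum_{i=0}^j\binom ji^2(2\eta+4\theta_0)^{j-i}(4\theta_1D)^i\le\frac{\nu\,2^j(2\eta+4\theta_0+4\theta_1D)^j}{(2\eta)^j}.$$

Averaging over $a_{l_0}$ completes the proof. ∎

### Proof of Theorem 1

The accuracy statement follows from Lemma 1.

For part 2, apply Lemma 2 to the part of each wall in the cone and in $\{\rho\le R\}$, with $g=\nabla L$ and $D=R$. By Lemma 1(3), (5) and $\varepsilon\le R$,

$$\theta_0+\theta_1R\le\frac{9m_3R\varepsilon}{8w_*^2}.$$

Each wall thus contributes at most $\nu b^{k-1}$, where $b=2+9m_3R/(m_2w_*)$. There are $2^k\binom pk$ cones of dimension $k$. By (7) and $b\ge2$,

$$\mathbb EN\le\frac{2p^3R\nu}{\varepsilon}\sum_{k=1}^p2^k\binom pkb^{k-1}\le\frac{p^3R\nu}{\varepsilon}(1+2b)^p.$$

For part 1, we use local Taylor approximation, as in the quantitative Sard theorem of Yomdin (1983). Put $h=\varepsilon^{1/(r-1)}$ and cover each cone by a grid of cubes of side $h$ in the $y$-coordinates. For each cube meeting $\{\rho\le R\}$, let $g$ be the Taylor polynomial of $\nabla L$ of degree $r-2$ at a point of the intersection.

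By Bézout's theorem, $g$ has valence at most $\max\{1,r-2\}^{p-1}$. On the intersection, which is convex, $g$ approximates $\nabla L$ within $Ch^{r-1}$ and its first derivatives within $Ch^{r-2}$. We may therefore take $D=ph$ and $\theta_0\le C\varepsilon$.

If $r\ge3$, (5) gives $\theta_1\le C(\varepsilon+h^{r-2})$. If $r=2$, then $\theta_1\le C$ and $h=\varepsilon$. In both cases $\theta_0+\theta_1D\le C\eta$. By Lemma 2, each pair of a wall and a cube contributes at most a constant.

There are $O(1/\varepsilon)$ walls, and each meets $O(h^{-(p-1)})$ of these cubes. Multiplying gives the bound. ∎

### Proof of Proposition 2

Theorem 1(2) and Fatou's lemma show that $\liminf\varepsilon N<\infty$ almost surely. Parametrize each path on $[0,1]$, giving equal time to each step. By Lemma 1(1), its Lipschitz constant is $O(\varepsilon N)$. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence with a Lipschitz limit.

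A limit of δ-approximate pairs, as δ → 0, is stationary. Indeed, the sign of each nonzero limiting coordinate is eventually constant, and $|\nabla_lL|\le\lambda w_l+\delta$ holds for all coordinates. The endpoint conditions pass to the limit. ∎

### Proof of Theorem 2

Interpolation on a cube reproduces polynomials of total degree $r-2$. Subtracting a Taylor polynomial and rescaling to the unit cube shows that $\tilde g-\nabla L$ is bounded by $C\varepsilon^{r-1}$, and its first derivatives by $C\varepsilon^{r-2}$.

The fine lattice spacing $\varepsilon'/p$ divides ε, so every fine simplex lies in a cube. The piecewise affine interpolant of $\tilde g-\nabla L$ obeys the same two bounds, since its values are averages and its derivatives are difference quotients.

Now $\varepsilon^{r-2}/2\le\varepsilon'\le\varepsilon^{r-2}$. Apply Lemma 1(3) and (5) at step size $\varepsilon'$ to the interpolant of $\nabla L$. It follows that the interpolant $G$ of $\tilde g$ satisfies the hypotheses of Lemma 2 with

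$$g=\nabla L,\qquad D=R,\qquad\theta_0\le C\varepsilon^{r-1},\qquad\theta_1\le C\varepsilon^{r-2}.$$

The proofs of termination and of Lemma 1(2) hold for arbitrary lattice values. Hence $\delta\le\eta+\theta_0\le C\varepsilon^{r-2}$. Each wall carries at most $C\nu$ pivots in expectation, so (7) bounds the expected number of pivots by $C\nu/\varepsilon'$.

After initialization, a new cube is needed only at a pivot assigned to a wall of the form $y_l=i\varepsilon$, with $i$ an integer. This includes the entry of a variable, where $i=0$. Only $O(1/\varepsilon)$ of these walls meet $\{\rho\le R\}$, and each cube costs $(r-1)^p$ gradients. The expected number of gradients is therefore at most $C\nu/\varepsilon$. ∎

### Proof of Theorem 3

Write $\mu=\sum_l\beta_l$. Both losses have the form $L=-\mu+P$, with $\|\nabla P\|_\infty\le1/4$ on $\{\rho\le2R\}$. For δ < 1/4, every δ-approximate pair in that set has $\beta\ge0$ and $\lambda>1/2$. Thus any (ε, δ)-path must reach $\rho\ge R$. We truncate it at the first such iterate, so that ρ = μ along it.

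**Part 1.** We confine the path to a long corridor, in the spirit of Hirsch et al. (1989). The additional requirement here is that the confining field be a gradient with a bounded potential.

*A planar corridor.* Let $h>0$ be small and $H=\lfloor1/h\rfloor$. In the $(x,z)$-plane, let $K$ be the union of:

- the entrance $[-\pi/4,\pi/4]\times(-\infty,0]$;
- the columns $[j\pi-\pi/4,\,j\pi+\pi/4]\times[0,H]$ for $j\ge0$;
- the upper bridges $[j\pi,(j+1)\pi]\times[H-1,H]$ for even $j\ge0$;
- the lower bridges $[j\pi,(j+1)\pi]\times[0,1]$ for odd $j\ge1$.

Choose a smooth $\chi:\mathbb R\to[0,2]$ equal to 0 on $(-\infty,0]$ and to 2 on $[1,\infty)$. Choose smooth functions $\phi_1,\phi_2$, bounded together with each of their derivatives, such that for all $j\ge0$:

- $\phi_1'=0$ on $(-\infty,\pi/4]$, and $\phi_1'=1$ on $[3\pi/4,9\pi/4]+2\pi j$;
- $\phi_2'=1$ on $[-\pi/4,5\pi/4]+2\pi j$.

Boundedness is possible because the functions may decrease in the gaps. Define

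$$\varphi(x,z)=-\cos x+\chi(1-z)\phi_1(x)-\chi(z-H+1)\phi_2(x).$$

We claim that $|\partial_x\varphi|\ge1/\sqrt2$ on $\partial K$. There are four cases.

- On the edges $z=H$ and $z=0$, the derivative equals $\sin x-2$ and $\sin x+2$, respectively.
- On the inner edges of the bridges, it equals $\sin x$, and $|\sin x|\ge1/\sqrt2$ there.
- On vertical edges with $\sin x=1/\sqrt2$, we have $z\le H-1$. The third term vanishes, and the second has nonnegative $x$-derivative.
- On vertical edges with $\sin x=-1/\sqrt2$, we have $z\ge1$ or $x=-\pi/4$. The second term has zero $x$-derivative, and the third has nonpositive $x$-derivative.

*Folding the corridor.* Let $u=\beta-(\mu/p)(1,\dots,1)^\top$, viewed in Euclidean $\mathbb R^{p-1}$ with norm $|\cdot|$. Take a smooth unit-speed curve $\gamma:[-2,X+1]\to\mathbb R^{p-1}$ such that:

- $X\ge c_ph^{-(p-1)}$, and $\gamma(x)=x1_1$ for $|x|\le2$;
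- its curvature is at most 1/4, and its derivatives are bounded independently of $h$;
- its normal discs of radius 2 are disjoint and lie in $\{|v|\le1/(4ph)\}$.

Such a curve is obtained by rounding the corners of a back-and-forth tour of a cubic grid of spacing 100. For $p=2$ it is a straight segment.

Write the points of this tube as $v=\gamma(x)+\omega$ with $\omega\perp\gamma'(x)$. Using a smooth cutoff, define Ψ on $\mathbb R^{p-1}\times\mathbb R$ so that

$$\Psi(v,z)=\varphi(x,z)+|\omega|^2\qquad\text{for }-1\le x\le X,\ |\omega|\le1,$$

and Ψ vanishes outside the tube. The function Ψ and each of its derivatives are bounded independently of $h$. On the displayed region,

$$\nabla_v\Psi=\frac{\partial_x\varphi}{1-\omega^\top\gamma''}\,\gamma'+2\omega.$$

Let $\mathcal M=\{(v,z):(x,z)\in K,\ x\le X,\ |\omega|\le1\}$. The two terms above are orthogonal, so $|\nabla_v\Psi|\ge1/2$ on $\partial\mathcal M$, except possibly on the exit $x=X$.

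*The loss.* Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 for $\mu\le3/2$ and to 0 for $\mu\ge2$. With $v=u/h$ and $z=(\mu-3)/h$, set

$$P=\kappa_0\zeta(\mu)|u|^2+\kappa h^r\Psi(v,z).$$

Let $C_0\ge1$ bound $|\nabla_v\Psi|$. Fix $\kappa_0>0$ and $0<\kappa\le\kappa_0/(4C_0)$, independently of $h$, so small that all derivatives of $P$ of orders 1 to $r$ are at most 1/4 in absolute value on $\{\rho\le10\}$. Finally, choose $h$ by

$$\kappa h^{r-1}=10\sqrt p\,(\varepsilon+\delta).$$

Within $\mathcal M$, the first term of $P$ is nonzero only in the straight entrance. On the boundary of the entrance, the gradients of both terms have nonnegative outward components. Hence

$$|\nabla_uP|\ge\kappa h^{r-1}/2\quad\text{on }\partial\mathcal M\setminus\{x=X\}.\tag{9}$$

*The path enters the corridor.* Consider the last iterate with $\mu\le1+\varepsilon$. This iterate and all later ones have μ > 1. Definition 1 and $\beta\ge0$ give $\nabla L^\top u\le2\delta\mu$, so at this iterate

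$$2\kappa_0|u|^2\le3\delta+C_0\kappa h^{r-1}|u|.$$

For small ε and δ, $u$ is therefore small and all coordinates of β are positive. At any δ-approximate point with all coordinates positive, $|\nabla_uP|\le\sqrt p\,\delta$. Thus

$$2\kappa_0|u|\le\sqrt p\,\delta+C_0\kappa h^{r-1}\le2C_0\kappa h.$$

It follows that $|v|\le1/4$, so the iterate lies in the interior of the entrance.

*The path cannot leave early.* Join this iterate and the later ones by segments. A point of this polygon that lies in $\mathcal M$ has μ > 1 and $|u|\le1/(4p)$. For small ε, it is therefore within ρ-distance ε of an iterate with all coordinates positive. Consequently

$$|\nabla_uP|\le\sqrt p\,(\delta+\varepsilon)=\kappa h^{r-1}/10$$

at that point. By (9), the polygon can leave $\mathcal M$ only through $x=X$. It must leave, since μ ≤ 4 on $\mathcal M$.

In $K$, crossing $x=(j+\tfrac12)\pi$ requires $z\ge H-1$ for even $j$ and $z\le1$ for odd $j$. The total variation of μ is thus at least

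$$(\lfloor X/\pi\rfloor-1)(H-2)h\ge c\,h^{-(p-1)}.$$

Each step changes μ by at most ε, which proves part 1.

**Part 2.** The construction adapts Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012). Put $c=1/p$ and

$$\psi(x)=\frac c4\{1+T_{2M}(2x/c-1)\},$$

where $T_{2M}$ is the Chebyshev polynomial. Then ψ maps $[0,c]$ into $[0,c/2]$. On $[0,c/2]$ it has $M$ monotone pieces, each onto $[0,c/2]$. Define

$$e_2=\beta_2-\psi\big(c(\mu-1)/2\big),\qquad e_l=\beta_l-\psi(\beta_{l-1})\ \ (l\ge3),\qquad P=\sum_{l=2}^p\kappa_le_l^2.$$

For $l\ge2$,

$$D_l:=\nabla_lL-\nabla_1L=2\kappa_le_l-2\kappa_{l+1}e_{l+1}\psi'(\beta_l),$$

where the last term is absent for $l=p$. Choose $\kappa_2,\kappa_3,\dots>0$ successively so small that the required derivative bounds hold and the last term is less than $\kappa_lc$ in absolute value on $\{\rho\le2\}$.

Let β be stationary with $1\le\mu\le2$. For $l\ge2$, $\beta_l>0$ implies $D_l\le0$. If $l\ge2$ were the first index with $\beta_l>c$, we would have $e_l\ge c/2$ and hence $D_l>0$, a contradiction. So $\beta_l\le c$ for all $l\ge2$, and therefore $\beta_1>0$.

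Stationarity now gives $D_l\ge0$, with equality when $\beta_l>0$. When $\beta_l=0$, we have $e_l\le0$. Backward induction from $l=p$ shows that every $e_l$ is zero. Thus

$$\beta_p=\psi^{\circ(p-1)}\big(c(\mu-1)/2\big).$$

There are consequently values $1=\mu_0<\dots<\mu_{M^{p-1}}=2$ at which $\beta_p$ alternates between 0 and $c/2$.

For each $i$, take the first iterate with $\mu\ge\mu_i-\varepsilon$. As ε, δ → 0, every limit of such iterates is stationary with $\mu=\mu_i$. By compactness, for small ε and δ their $p$th coordinates are within $c/8$ of the alternating values, uniformly over all paths. Hence $N\varepsilon\ge M^{p-1}c/4$. ∎

### Proof of Proposition 3

We use the following theorem of Khovanskii (1991). Consider $j$ equations in $x\in\mathbb R^j$ that are polynomials of degree at most $d$ in $x$ and in $n$ exponentials of linear forms of $x$. They have at most $d^j(jd+1)^n2^{n(n-1)/2}$ nonsingular real solutions.

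In Definition 3, put $\xi_i=\exp(X_i^\top Tx/\sigma)$. For the SPR loss, each equation is an affine combination of the functions $\xi_i\xi_{i'}/(\xi_i+\xi_{i'})^2$ with $i<i'$. For the smoothed 0–1 loss, it is an affine combination of the functions $\xi_i/(1+\xi_i)^2$. Multiplying by the product of the denominators, which is positive, preserves nonsingular solutions and gives degree at most $n^2$. Since $j\le p-1$, the valence bound follows.

Next, $S'(u)=1/(2+2\cosh u)\le1/(4+u^2)$, so $|uS'(u)|\le1/4$. Both losses therefore satisfy $|\nabla L(\beta)^\top\beta|\le1/4$. Multiplying the active conditions of Definition 1 by $|\beta_l|$ and summing gives

$$(\lambda-\delta/w_*)\,\rho(\beta)\le1/4.$$

If $\rho(\beta)=1/\lambda_{\min}$, $\lambda\ge\lambda_{\min}$ and $\delta\le w_*\lambda_{\min}/2$, the left side is at least 1/2, a contradiction. ∎
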